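# Density Estimation on $\mathbb R^d$ Under Conditional Independence Hypotheses: Minimax Exponents and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Zeng (Results Math 76:196, 2021) estimated a product of Besov densities on $\mathbb R^d$ at the $L^p$ rate of its slowest factor. We ask which other independence hypotheses reduce the dimension. We take $1<p<\infty$ and densities whose marginals are bounded and lie in a ball of $B^s_{r,q}$ (of large enough radius if $r=1$), with no positivity or tail condition. For the Markov property of an arbitrary undirected graph, we find the minimax rate up to logarithmic factors. It depends on both the clique number and the size of each connected component. In two of the four classical zones, no connected graph improves the exponent. The estimator adapts to the smoothness and needs only the components and their clique numbers. For general finite lists of conditional independence statements, the exponent cannot be computed. If $r>1$, and apart from the case $p=r>2$, no algorithm distinguishes lists with the one-dimensional exponent from lists with the $d$-dimensional one.

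**Mathematics Subject Classification.** 62G07, 62G20, 62H22, 42C40, 03D35.

**Keywords.** Density estimation, Conditional independence, Besov spaces, Curse of dimensionality, Undecidability.

## 1. Introduction

The $L^p$ theory of density estimation over Besov spaces was developed for compact support by Donoho et al. [9]. Juditsky and Lambert-Lacroix [13] found slower rates on the whole line. Goldenshluger and Lepski [11] then showed that on $\mathbb R^d$ there are four zones, each with its own exponent.

These rates deteriorate as $d$ grows. Lepski [17] and Rebelles [21,22] avoided this by assuming that the coordinates split into independent blocks. Cao and Zeng [5] treated all four zones under this hypothesis, using a product of data-driven wavelet estimators. However, independence of blocks excludes even a Markov chain. Can conditional independence play the same role?

On a cube, several results suggest that it can, with $d$ replaced by the size $k$ of the largest interacting set. Stone [23] obtained the $L^2$ rate $n^{-s/(2s+k)}$ for log-densities that are sums of smooth $k$-variate functions. Györfi et al. [12] studied trees. Vandermeulen et al. considered Lipschitz Markov densities in $L^1$. They obtained the clique rate under a positivity assumption [26], and without it a bound involving a graph parameter that can be much larger [25]. Products of Hölder factors are treated by neural networks in [2,10,15]. These works do not cover the tail and sparse zones.

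This paper finds the exponent on $\mathbb R^d$ for every undirected graph and in every zone. In general it is neither the $k$-dimensional nor the $d$-dimensional one. The main difficulty is the upper bound, because the density may vanish, may be discontinuous, and need not factorize over the cliques. We then show that no computable formula extends the answer to arbitrary lists of conditional independence statements.

### 1.1. Wavelets and Besov Spaces

We observe $n$ independent copies of $X=(X_1,\dots,X_d)$, which has density $f$. Put $\mathcal I_d=\{1,\dots,d\}$, and let $f_I$ be the density of $X_I$ for $I\subseteq\mathcal I_d$. In any dimension, $\mathcal B(M)$ denotes the set of densities with $\|f\|_{B^s_{r,q}}\le M$ and $\|f\|_\infty\le M$. We write $\operatorname{av}_J$ for the Lebesgue average over $J$, and $\lesssim,\gtrsim,\sim$ for comparisons up to constants.

Fix an integer $m\ge1$, and call the numbers $2^{-j}$, $j\ge0$, *dyadic*. For dyadic $h$ and $B\subseteq\mathcal I_d$, let $\Pi_h^B$ act in each variable $x_i$, $i\in B$, as the orthogonal projection onto piecewise polynomials of degree less than $m$ on the dyadic intervals of length $h$. These are the scaling spaces of Alpert's multiwavelets [1]. Put $\Pi_h=\Pi_h^{\mathcal I_d}$. The projections are uniformly bounded on $L^r$, and for $0<s<m$ (see [7]),
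$$\|f-\Pi_hf\|_r\lesssim h^s\|f\|_{B^s_{r,q}}.\tag{1.1}$$

Let $\mathcal A(s,r)$ consist of the Borel functions with $0\le f\le1$ and $\int f\le1/4$ that satisfy, for all dyadic $h$ and all $B$,
$$\|f-\Pi_h^Bf\|_r\le h^s.\tag{1.2}$$
When $s>d/r$, we also require that for every dyadic cube $J\subset\mathbb R^{B^c}$,
$$\big\|\operatorname{av}_{y\in J}(f-\Pi_h^Bf)(\cdot,y)\big\|_{L^\infty(\mathbb R^B)}\le h^s\big(h^{|B|}|J|\big)^{-1/r}.\tag{1.3}$$
For $B=\mathcal I_d$ there is no average and $|J|=1$.

**Lemma 1.1.** *Let $0<s<m$ and $r,q\in[1,\infty]$. For all sufficiently large $\lambda$, every $f\in\mathcal B(M)$ satisfies $f/\lambda\in\mathcal A(s,r)$.*

*Proof.* Since $f-\Pi_h^Bf=(\mathrm{Id}-\Pi_h^B)(f-\Pi_hf)$, (1.1) gives (1.2) up to a constant. For $F=\operatorname{av}_{y\in J}f(\cdot,y)$, Jensen's inequality then yields $\|F-\Pi_h^BF\|_r\lesssim h^s|J|^{-1/r}$. Equivalence of norms on polynomials gives
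$$\|\Pi^B_{h/2}F-\Pi^B_hF\|_\infty\lesssim h^{s-|B|/r}|J|^{-1/r}.$$
If $s>d/r$, summing over $h,h/2,\dots$ gives (1.3) up to a constant. $\square$

### 1.2. Estimator and Selection Rule

The exponent of [5,11] in dimension $k$ can be written as
$$\beta(p,k)=\min\Big\{\frac{s(1-1/p)}{s+k-k/r},\ \frac s{2s+k},\ \sigma_k\Big\},\qquad
\sigma_k=\begin{cases}\dfrac{sr}{kp},&s\le k/r,\\[2mm]\dfrac{s-k/r+k/p}{2(s-k/r)+k},&s>k/r.\end{cases}$$
We need a second exponent, which measures the cost of isolated bumps of mass $1/n$:
$$\gamma(p,d)=\min\Big\{\frac{s(1-1/p)}{s+d-d/r},\ \pi_d\Big\},\qquad
\pi_d=\begin{cases}\dfrac{sr}{dp},&s\le d/r,\\[2mm]\dfrac{s-d/r+d/p}{s+d-d/r},&s>d/r.\end{cases}$$
Set
$$\beta(p,k,d)=\min\{\beta(p,k),\gamma(p,d)\}.\tag{1.4}$$
Since $\gamma(p,d)\ge\beta(p,d)$, we have $\beta(p,d,d)=\beta(p,d)$.

Call a density *$k$-Markov* if there is a graph on $\mathcal I_d$, with no clique of more than $k$ vertices, such that nonadjacent coordinates are conditionally independent given all the others. For finite measures, identified with their densities when these exist, put
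$$\varrho(\nu,\nu')=\sup_R\Big|\sqrt{\nu(R)}-\sqrt{\nu'(R)}\Big|,$$
where $R$ runs over all products of dyadic intervals. Thus $\varrho$ compares anisotropic Haar scaling coefficients.

Let $\nu_n$ be the empirical measure, and let
$$\lambda_n=\ln n,\qquad \eta_n=\frac4n\ln\big(4(2n+1)^{2d}n^p\big).$$
For integers $0\le j\le\lambda_n$, let $\mathcal G_j$ be the set of $k$-Markov densities $g$ such that $g/\lambda_n\in\mathcal A(s',r')$ for some $(s',r')\in(0,m)\times[1,\infty]$ whose exponent (1.4) is at least $j/\lambda_n$. Fix an $L^1$-dense sequence in each nonempty $\mathcal G_j$. A member $g$ is *accepted* if
$$\varrho(g,\nu_n)\le2\sqrt{\eta_n}.\tag{1.5}$$
Select the largest $j$ whose sequence has an accepted member, and let $\widehat f_{n,k,d}$ be the first such member. If there is none, put $\widehat f_{n,k,d}=0$.

This estimator is measurable. It uses $k$, $m$ and $p$, but not the graph or $s,r,q,M$. Minimum distance estimation over classes of sets is classical [8], and Maillard [19] used normalized discrepancies over rectangles for sup-norm estimation, including product models.

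### 1.3. Main Results

**Theorem 1.1.** *Let $1\le k\le d$, $0<s<m$, $r,q\in[1,\infty]$, $M>0$ and $p\in(1,\infty)$. Uniformly over the $k$-Markov densities $f\in\mathcal B(M)$,*
$$\big(\mathbb E\|\widehat f_{n,k,d}-f\|_p^p\big)^{1/p}\lesssim(\ln n)^c\,n^{-\beta(p,k,d)},$$
*where $c$ depends only on $d,m,p$.*

An *independence hypothesis* $\Sigma$ is a finite list of statements $X_A\perp X_B\mid X_C$ with disjoint $A,B,C\subseteq\mathcal I_d$. In the spirit of [17,21], let $\mathcal F(\Sigma)$ be the set of densities that satisfy $\Sigma$ and have $f_I\in\mathcal B(M)$ for every nonempty $I\subseteq\mathcal I_d$. Define
$$\mathcal R_n(\Sigma)=\inf_{\widehat f}\sup_{f\in\mathcal F(\Sigma)}\big(\mathbb E\|\widehat f-f\|_p^p\big)^{1/p}.$$
We say that $\Sigma$ *has exponent* $\beta$ if $n^{-\beta}\lesssim\mathcal R_n(\Sigma)\lesssim(\ln n)^cn^{-\beta}$ for some $c$. For a graph $G$, the Markov hypothesis $\Sigma_G$ lists all statements in which $C$ separates $A$ from $B$.

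**Theorem 1.2.** *Let $s>0$, $r,q\in[1,\infty]$, $p\in(1,\infty)$ and $M>0$, with $M$ sufficiently large if $r=1$. Let $G$ be a graph on $\mathcal I_d$, let $\mathcal P$ be its partition into connected components, and let $k_I$ be the clique number of $I\in\mathcal P$. Then $\Sigma_G$ has exponent*
$$\min_{I\in\mathcal P}\ \min\{\beta(p,k_I),\ \gamma(p,|I|)\}.\tag{1.6}$$
*For any $m>s$, it is attained by $\prod_{I\in\mathcal P}\widehat f_{n,k_I,|I|}(x_I)$.*

*Remark 1.1.* The upper bound uses smoothness only of the $f_I$ with $I\in\mathcal P$. When every component is complete, (1.6) is the exponent of [5, Theorem 1.2]. We do not optimize the power of the logarithm, and we make no claim of fast computation.

*Remark 1.2.* The equality $\gamma(p,d)=\beta(p,d)$ holds in the tail zone $p\le(2sr+dr)/(sr+d)$, and in the zone $p\ge r+2sr/d$, $s\le d/r$. In these two zones no connected graph improves the exponent.

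Both thresholds tend to $r$ as $d\to\infty$, and the first is at least $r$ when $r\le2$. Hence, for fixed $s,r,p$,
$$\gamma(p,d)=\beta(p,d)\quad\text{for all large }d,\text{ unless }p=r>2.\tag{1.7}$$

*Remark 1.3.* For a Markov chain with $d\ge2$ and $r=\infty$, the exponent is
$$\min\Big\{\frac s{2s+2},\ \frac{s(1-1/p)}{s+d}\Big\}.$$
For finite $r$, the second branch of $\pi_d$ creates a zone with no counterpart in [5,11]. For example, a chain with $d=3$, $s=4$, $r=1$, $p=12$ has exponent $5/16$, whereas $\beta(p,3)=1/4$ and $\beta(p,2)=13/36$.

Formula (1.6) can be read off the graph. For general hypotheses, even the best and worst cases cannot be told apart.

**Theorem 1.3.** *Fix $s,M>0$, $r\in(1,\infty]$, $q\in[1,\infty]$ and $p\in(1,\infty)$, excluding the case $p=r>2$. There is a computable sequence of independence hypotheses $\Sigma_j$, in dimensions $d_j$, such that each $\Sigma_j$ has either exponent $\beta(p,1)$ or exponent $\beta(p,d_j)<\beta(p,1)$. No algorithm decides, given $j$, which alternative holds.*

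*Remark 1.4.* Undecidability of conditional independence implication for discrete variables is due to Li [18] and to Kühne and Yashfe [14]. We use the matroid theorem of [14]. The new step turns it into a gap between dimensions $1$ and $d$ for smooth densities.

## 2. Stability Inequality

In this section we show that two smooth $k$-Markov functions that are close in $\varrho$ are close in $L^p$. Constants depend only on $d,m,p$.

For $x,y\in\mathbb R^d$, write $z^B=(x_B,y_{B^c})$. The first lemma is the Möbius inversion behind the Hammersley–Clifford theorem [16], applied to these $2^d$ points alone.

**Lemma 2.1.** *There are integers $c_B$, depending only on $d,k,B$, with the following property. If $f$ is a positive multiple of a $k$-Markov density, then*
$$\ln f(x)=\sum_{|B|\le k}c_B\ln f(z^B)\tag{2.1}$$
*for almost every $(x,y)$ at which all the values $f(z^B)$, $B\subseteq\mathcal I_d$, are positive.*

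*Proof.* Put $D_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\ln f(z^B)$, so that $\ln f(x)=\sum_AD_A$. If $|A|>k$, then $A$ contains nonadjacent vertices $i,j$. Almost everywhere, $f$ is the product of a function free of the $i$th variable and a function free of the $j$th. For almost every $(x,y)$ this holds at all $z^B$, and then $D_A=0$. Summing the remaining $D_A$ gives (2.1). $\square$

The next lemma chooses two scales. For given $s$, $r$ and $\mu>0$, put
$$b(h,v)=\begin{cases}h^s\mu^{-1/r},&s\le d/r,\\ h^s(\mu\vee v)^{-1/r},&s>d/r.\end{cases}$$
This will bound the approximation error on rectangles of volume $v$, outside a set of measure of order $\mu$.

**Lemma 2.2.** *Let $0<t\le a\le1$ and $a\mu\le1$. Define $\rho$ and $h$ by*
$$b(\rho,\rho^d)=a,\qquad b(h,h^k\rho^{d-k})=t.$$
*Then $h\le\rho\le1$ and, with $\beta=\beta(p,k,d)$,*
$$t\mu^{1/p}\le\big(t^2h^k\rho^{d-k}/a\big)^\beta.$$

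*Proof.* The left sides of the two defining equations are continuous and strictly increasing from $0$ to $\infty$, in $\rho$ and $h$ respectively. So both scales exist and $h\le\rho$. Put $\theta=t/a$, $H=h/\rho$, $W=a\rho^d$ and $\tau=s-d/r$. The claim is
$$\theta^pa^p\mu\le(\theta^2H^kW)^{\beta p}.$$

(i) Suppose $s\le d/r$ or $\mu\ge\rho^d$. Then $\rho^s=a\mu^{1/r}\le1$ and $H=\theta^{1/s}$. As $\beta\le s/(2s+k)$, it suffices to show $a^p\mu\le W^{\beta p}$.

If $s\le d/r$, this follows from $\beta\le\gamma(p,d)$ and
$$a^p\mu=a^{p-1}(a\mu),\qquad W=a^{(s+d-d/r)/s}(a\mu)^{d/(sr)}.$$
If $s>d/r$, put $\nu=\mu/\rho^d\in[1,1/W]$. Then
$$a^p\mu=W^p\nu\,(W\nu^{1/r})^{-d(p-1)/(\tau+d)}.$$
For fixed $W$ this is monotone in $\nu$. Its endpoint values are $W^{(\tau p+d)/(\tau+d)}$ and $W^{s(p-1)/(\tau+d)}$, and both are at most $W^{\beta p}$.

(ii) Suppose $s>d/r$ and $\mu<\rho^d$. Then $\rho^\tau=a\le1$ and $a^p\rho^d=W^{p\pi_d}\le W^{\beta p}$. Put $\nu=(\mu/\rho^d)\vee H^k\in[H^k,1]$, so that $\theta=H^s\nu^{-1/r}$. It suffices to show
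$$\theta^p\nu\le(\theta^2H^k)^{\beta p}.$$
For fixed $H$, the ratio of the two sides is monotone in $\nu$. At $\nu=1$ the inequality follows from $\beta\le s/(2s+k)$, and at $\nu=H^k$ from $\beta\le\sigma_k$. $\square$

We shall use two facts about a nonzero polynomial $P$ on a rectangle $R$, of degree less than $m$ in each variable. Its oscillation on a subrectangle with sides $\varepsilon$ times those of $R$ is $\lesssim\varepsilon\sup_R|P|$. Also, by the Remez inequality [4],
$$\big|\{x\in R:|P(x)|\le\zeta\sup\nolimits_R|P|\}\big|\lesssim\zeta^{1/(md)}|R|,\qquad\zeta>0.\tag{2.2}$$

**Theorem 2.1.** *For $i=1,2$, let $f_i\in\mathcal A(s_i,r_i)$ be a positive multiple of a $k$-Markov density. Let $\beta$ be the smaller of the two exponents (1.4). There are $c,\eta_0>0$, depending only on $d,m,p$, such that $\varrho(f_1,f_2)\le\sqrt\eta$ and $0<\eta\le\eta_0$ imply*
$$\|f_1-f_2\|_p\le\big(\ln(1/\eta)\big)^c\,\eta^\beta.$$

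The idea is that (2.1) spreads a difference at one point along at least $d-k$ directions. This produces a long rectangle on which $\varrho$ can detect the difference.

*Proof.* Put $u=f_1-f_2$ and $L=\ln(1/\eta)$. Take a dyadic $\varepsilon\sim L^{-3p/(p-1)}$, and set
$$\delta=\varepsilon^{d+2},\qquad K=2d+3+md(dp+2).$$
Suppose that $\|u\|_p>L^c\eta^\beta$. We derive a contradiction for large $c$ and small $\eta$.

*Step 1: a level set.* Since $\beta p\le p-1$,
$$\int_{|u|\le\eta}|u|^p\le\eta^{p-1}/2\le\|u\|_p^p/2.$$
The set $\{|u|>\eta\}$ is covered by $O(L^2)$ sets
$$\Omega=\{t/2<|u|\le t,\ \ a/2<f_1\vee f_2\le a\}$$
with dyadic $t\le a\le1$. So one of them, of measure $\mu>0$, satisfies
$$\|u\|_p^p\lesssim L^2t^p\mu,\qquad a\mu\le1.\tag{2.3}$$
The second inequality uses $\int(f_1+f_2)\le1/2$. If $c$ is large enough, then also
$$\delta t\mu^{1/p}\ge(\varepsilon^{-K}\eta)^\beta.\tag{2.4}$$

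*Step 2: the scales.* If $t\le\varepsilon^3a$, put $\bar a=a$ and $\mathcal S=\{B:|B|\le k\}$. Otherwise put $\bar a=t$ and $\mathcal S=\{\mathcal I_d\}$. In both cases $\varepsilon^3a\le\bar a\le a$.

Let $b_i$ be the function $b$ for $(s_i,r_i)$. Apply Lemma 2.2 to $(\delta t,\delta\bar a)$ to get $h_i\le\rho_i$. In the second case $h_i=\rho_i$. By (2.4),
$$h_i^k\rho_i^{d-k}\ge\varepsilon^{3-K}a\eta/t^2.$$

Let $h$ and $\rho$ be $h_1\wedge h_2$ and $\rho_1\vee\rho_2$, rounded down to dyadic numbers. Choose $i_0$ with $\rho_{i_0}=\rho_1\vee\rho_2$, and put $w=f_{i_0}$. Write $v_B=h^{|B|}\rho^{d-|B|}$. The function $b_i$ is nonincreasing in $v$ and has the monotonicity noted in the proof of Lemma 2.2. Therefore, for $B\in\mathcal S$ and $i=1,2$,
$$v_B\gtrsim\varepsilon^{3-K}a\eta/t^2,\qquad b_i(h,v_B)\lesssim\delta t,\qquad b_{i_0}(\rho,\rho^d)\le\delta a.\tag{2.5}$$

*Step 3: good points.* Let $I\subseteq Q$ be the dyadic cubes of sides $h$ and $\rho$ containing $x$. Put $R_B(x)=I_B\times Q_{B^c}$ and
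$$S_Bg(x)=\operatorname{av}_{y\in Q}g(z^B),\qquad T_Bg(x)=\operatorname{av}_{R_B(x)}g.$$
These operators are contractions on every $L^r$, and $S_{\mathcal I_d}$ is the identity. Let $P=\Pi_\rho w$. Call the dyadic subcubes of $Q$ of side $\varepsilon\rho$ its *cells*.

We claim that there is $\Omega_0\subseteq\Omega$, with $|\Omega_0|\ge\mu/2$, whose points $x$ have three properties.

(a) For both $f_i$, the conclusion of Lemma 2.1 holds for almost every $y$.

(b) For every $B\subseteq\mathcal I_d$ and $T\in\{S_B,T_B\}$,
$$T|u|^p(x)\lesssim L^2t^p,\qquad T|w-P|(x)\lesssim\delta a.$$

(c) For every $B\in\mathcal S$ and every cell $J$, the function $e(\cdot)=\operatorname{av}_{y\in J}(u-\Pi_h^Bu)(\cdot,y_{B^c})$ on $\mathbb R^B$ satisfies
$$|e(x_B)|+\operatorname{av}_{I_B}|e|\lesssim\varepsilon^{-d}\delta t=\varepsilon^2t.$$

Property (a) holds almost everywhere. By (2.3) and Chebyshev's inequality, the first bound in (b) fails on as small a fraction of $\Omega$ as we wish, once its constant is large.

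For (c), treat $f_1$ and $f_2$ separately. If $b_i(h,v_B)=h^{s_i}\mu^{-1/r_i}$, then (1.2) and (2.5) give
$$\big\|T|f_i-\Pi_h^Bf_i|\big\|_{r_i}\lesssim\delta t\mu^{1/r_i}.$$
So this function is $\lesssim\delta t$ off a set of measure a small multiple of $\mu$. Passing from $Q$ to a cell costs at most $\varepsilon^{-d}$. In the other case, (1.3) and (2.5) give the required bound almost everywhere.

The second bound in (b) follows from the same two cases at scale $\rho$. Only a bounded number of exceptional sets of positive measure have been removed, so the claim holds.

*Step 4: propagation.* We show that for each $x\in\Omega_0$ there are $B\in\mathcal S$ and a cell $J$ with
$$\big|\operatorname{av}_{y\in J}u(z^B)\big|\gtrsim t.\tag{2.6}$$
This is trivial if $\mathcal S=\{\mathcal I_d\}$, so let $t\le\varepsilon^3a$. Then $w(x)\sim a$, and $P(x)\sim a$ by (b).

For every $B\subseteq\mathcal I_d$, the polynomial $y\mapsto P(z^B)$ on $Q$ takes the value $P(x)$ at $y=x$. Hence $A_B:=\sup_{y\in Q}|P(z^B)|\gtrsim a$. By (2.2), at least half of the cells contain a point $y_0$ at which $|P(z^B)|\gtrsim A_B$ for all $B$. By (b), at least three quarters of the cells satisfy, for all $B$,
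$$\operatorname{av}_{y\in J}|u(z^B)|^p\lesssim L^2t^p,\qquad\operatorname{av}_{y\in J}|w-P|(z^B)\lesssim\delta a.\tag{2.7}$$
Fix a cell $J$ with both properties, and let $P_B$ be the value of $P(z^B)$ at $y_0$. Then $|P_B|\gtrsim a$, and $P(z^B)=P_B(1+O(\varepsilon))$ for $y\in J$.

Define
$$Y=\{y\in J:\ |u(z^B)|+|w-P|(z^B)\le\varepsilon a\ \text{ for all }B\}.$$
By (2.7),
$$\frac{|J\setminus Y|}{|J|}\lesssim\frac{L^2t+\delta a}{\varepsilon a}\lesssim\varepsilon.$$
On $Y$ we have $f_i(z^B)=P_B(1+O(\varepsilon))$ for $i=1,2$. Since $f_i\ge0$, all these values and all $P_B$ are positive, and
$$\ln f_1(z^B)-\ln f_2(z^B)=(1+O(\varepsilon))\,u(z^B)/P_B.$$
Subtracting the two identities (2.1), we obtain for almost every $y\in Y$
$$\Big|\frac{u(x)}{P(x)}-\sum_{|B|\le k}c_B\frac{u(z^B)}{P_B}\Big|\lesssim\frac\varepsilon a\sum_{B\subseteq\mathcal I_d}|u(z^B)|.$$
On $J\setminus Y$ the same bound holds trivially without the factor $\varepsilon$. Average over $J$, using (2.7) and Hölder's inequality on $J\setminus Y$:
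$$\Big|\frac{u(x)}{P(x)}-\sum_{|B|\le k}\frac{c_B}{P_B}\operatorname{av}_{y\in J}u(z^B)\Big|\lesssim\frac{(\varepsilon+\varepsilon^{1-1/p})L^{2/p}\,t}a\lesssim\frac t{aL}.$$
Since $|u(x)|/P(x)\gtrsim t/a$ and $P_B\gtrsim a$, this proves (2.6).

*Step 5: a test rectangle.* Take $x,B,J$ as in (2.6), and put $R=R_B(x)$. On $I_B$, the function $\operatorname{av}_{y\in J}u(\cdot,y_{B^c})$ is a polynomial plus the error $e$ of (c). The polynomial has modulus $\gtrsim t$ at $x_B$. It therefore has constant sign and modulus $\gtrsim t$ on a dyadic cube $I'\subseteq I_B$ with $|I'|\gtrsim|I_B|$.

By (c), the dyadic rectangle $R'=I'\times J_{B^c}\subseteq R$ satisfies
$$\Big|\int_{R'}u\Big|\gtrsim\varepsilon^dt\,v_B.\tag{2.8}$$
For $B=\emptyset$, this is (2.6) with $R'=J$.

The hypothesis on $\varrho$ gives $|\int_{R'}u|^2\le2\eta\int_R(f_1+f_2)$. With (2.5), it follows that
$$\operatorname{av}_R(f_1+f_2)\gtrsim\varepsilon^{2d+3-K}a\ge\varepsilon^{-2}a.$$
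Now $f_1+f_2\le2|P|+2|w-P|+|u|$, and by (b) the last two terms have average $\lesssim L^2a$ on $R$. Thus $\sup_R|P|\gtrsim\varepsilon^{2d+3-K}a$. On the other hand, $|P(x)|\lesssim a$ by (b). So
$$|P(x)|\lesssim\varepsilon^{md(dp+2)}\sup\nolimits_R|P|.\tag{2.9}$$

*Step 6: counting.* For fixed $B$, the rectangles $R_B(x)$ partition $\mathbb R^d$, and $P$ is a polynomial on each. Those arising in Step 5 have $\operatorname{av}_R|u|\gtrsim\varepsilon^dt$ by (2.8). By (2.3), their total measure is $\lesssim\varepsilon^{-dp}L^2\mu$.

By (2.2), the points satisfying (2.9) occupy a fraction $\lesssim\varepsilon^{dp+2}$ of each such rectangle. Summing over $B$ gives $|\Omega_0|\lesssim\varepsilon^2L^2\mu$. For small $\eta$ this contradicts $|\Omega_0|\ge\mu/2$. $\square$

## 3. Two Propositions

This section contains the lower bounds and the reduction from matroids. We use the following consequence of [24, Theorem 2.12].

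**Assouad's lemma.** *Let $f_\omega=f_0+\sum_{j=1}^N\omega_jg_j$, $\omega\in\{0,1\}^N$, be densities. Suppose the $g_j$ have disjoint supports and $\|g_j\|_p^p\ge\Delta$. Suppose also that $\int(\sqrt{f_\omega}-\sqrt{f_{\omega'}})^2\lesssim1/n$ whenever $\omega,\omega'$ differ in one place. Then, for large $n$, every estimator satisfies $\max_\omega\mathbb E_\omega\|\widehat f-f_\omega\|_p^p\gtrsim N\Delta$.*

Fix a smooth density $\varphi$, supported in $(0,1)$, with $\varphi\ge1$ on $[1/4,3/4]$. Put $\varphi_\ell=\ell^{-1}\varphi(\cdot/\ell)$ for $\ell\le1$. A *bump* is a multiple of a translated tensor product of copies of $\varphi_\ell$ and $\varphi$. Let $F$ be a sum of $N$ disjoint translates of a bump of mass $w$ with at most $j$ factors $\varphi_\ell$. Interpolation between $L^r$ and a Sobolev space of integer order greater than $s$ gives
$$\|F\|_\infty\lesssim w\ell^{-j},\qquad\|F\|_{B^s_{r,q}}\lesssim wN^{1/r}\ell^{-s-j(1-1/r)}.\tag{3.1}$$

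All marginals constructed below have both norms $\lesssim1$, which suffices for large $M$. If $r>1$, replacing $X$ by $\lambda X$ with $\lambda\ge1$ multiplies these norms by $O(\lambda^{-(1-1/r)})$ and the risk by a constant. Thus any $M>0$ is allowed when $r>1$.

Many small bumps also drive the tail-zone lower bounds of [11,13]. Here they must be placed so as to respect the hypothesis. In dimension $d$, consider three choices:

| $N$ | $\ell$ | order of $Nn^{-p}\ell^{-d(p-1)}$ |
|---|---|---|
| $\lfloor n/2\rfloor$ | $n^{-(1-1/r)/(s+d-d/r)}$ | $n^{-s(p-1)/(s+d-d/r)}$ |
| $\lceil n^{1-sr/d}\rceil$, if $s\le d/r$ | $n^{-1/d}$ | $n^{-p\pi_d}$ |
| $1$, if $s>d/r$ | $n^{-1/(s+d-d/r)}$ | $n^{-p\pi_d}$ |

For large $n$, one of them has $1\le N\le n/2$ and
$$n^{-1/d}\le\ell\le1,\qquad N^{1/r}\ell^{-(s+d-d/r)}\lesssim n,\qquad Nn^{-p}\ell^{-d(p-1)}\gtrsim n^{-p\gamma(p,d)}.\tag{3.2}$$

**Proposition 3.1.** *Under the assumptions of Theorem 1.2, $\mathcal R_n(\Sigma_G)\gtrsim n^{-\beta(p,k_I,|I|)}$ for each $I\in\mathcal P$.*

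*Proof.* Take the coordinates outside $I$ to be independent with density $\varphi$, and independent of $X_I$. This changes norms and losses only by constants. So we may assume that $G$ is connected, with clique number $k$.

(i) With $N,\ell$ from (3.2), put
$$f_\omega(x)=\Big(1-\frac Nn\Big)\prod_{i=1}^d\varphi(x_i)+\frac1n\sum_{j=1}^N\prod_{i=1}^d\varphi_\ell(x_i-2j-\omega_j).$$
Any one coordinate identifies the mixture component, and given that component all coordinates are independent. So every statement with a nonempty conditioning set holds. Since $G$ is connected, $f_\omega$ satisfies $\Sigma_G$.

Every marginal has the same form as $f_\omega$, so its norms are $\lesssim1$ by (3.1) and (3.2). Changing $\omega_j$ moves one bump of mass $1/n$ to a disjoint position. Assouad's lemma applies with $\Delta\sim n^{-p}\ell^{-d(p-1)}$ and gives $\mathcal R_n(\Sigma_G)\gtrsim n^{-\gamma(p,d)}$.

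(ii) Let $C$ be a clique of size $k$. Take a smooth $\psi\ne0$, supported in $(0,1)$, with $\int\psi=0$ and $|\psi|\le1/2$. Choose $N$ disjoint cubes $y_j+(0,h)^C$ in $[1/4,3/4]^C$. For $0<\alpha\le1$, put $f_0=\prod_i\varphi(x_i)$ and
$$g_j(x)=\alpha\prod_{i\in C}\psi\Big(\frac{x_i-y_{ji}}h\Big)\prod_{i\notin C}\varphi(x_i).$$
The densities $f_\omega=f_0+\sum_j\omega_jg_j$ factorize over cliques, so they satisfy $\Sigma_G$. Their marginals have norms $\lesssim1+\alpha N^{1/r}h^{k/r-s}$. If $\alpha^2h^k=1/n$, Assouad's lemma applies with $\Delta\sim\alpha^ph^k$.

The choice $\alpha=h^s$, $N\sim h^{-k}$ gives $\mathcal R_n(\Sigma_G)\gtrsim n^{-s/(2s+k)}$. If $s>k/r$, the choice $\alpha=h^{s-k/r}$, $N=1$ gives $\mathcal R_n(\Sigma_G)\gtrsim n^{-\sigma_k}$. The remaining entries in the definition of $\beta(p,k)$ are at least $\gamma(p,d)$, so (i) covers them. $\square$

Now let $E$ be the ground set of a connected matroid of rank three, with rank function $\operatorname{rk}$. Connectedness means that any two elements lie in a common circuit. The matroid is *entropic* if there are discrete random variables $(Z_e)_{e\in E}$ for which the entropy of $Z_S$ is a fixed positive multiple of $\operatorname{rk}(S)$, for all $S\subseteq E$.

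**Kühne–Yashfe theorem** ([14, Theorem 1.2 and Section 7]). *No algorithm decides whether a connected matroid of rank three is entropic.*

The theorem is stated in [14] for general matroids. Its proof uses only generalized Dowling geometries, which are connected and have rank three. The next observation goes back to Matúš [20].

**Lemma 3.1.** *Suppose that discrete random variables $(Z_e)_{e\in E}$ satisfy:*

*(i) the $Z_e$, $e\in S$, are independent for every basis $S$;*

*(ii) $Z_e$ is a function of $Z_{C\setminus\{e\}}$ whenever $e$ lies in a circuit $C$.*

*Then, for some integer $\kappa\ge1$, every $Z_S$ is uniform on $\kappa^{\operatorname{rk}(S)}$ points. The matroid is entropic if and only if such a family exists with $\kappa\ge2$.*

*Proof.* Let $e,e'$ be nonparallel elements, and let $C$ be a circuit containing both. For any possible value $z$ of $Z_C$,
$$\prod_{c\in C\setminus\{e\}}\Pr(Z_c=z_c)=\Pr(Z_C=z)=\prod_{c\in C\setminus\{e'\}}\Pr(Z_c=z_c).$$
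Hence $\Pr(Z_e=z_e)=\Pr(Z_{e'}=z_{e'})$. Since $Z_e$ and $Z_{e'}$ are independent, every pair of their possible values occurs. So both are uniform on the same finite number $\kappa$ of points.

Parallel elements have a common nonparallel element, so $\kappa$ does not depend on $e$. Each $Z_S$ is determined by a maximal independent subset of $S$, which proves the first assertion. The second follows, because an entropic representation satisfies (i) and (ii). $\square$

Take $d>3|E|$ coordinates, named $Y_{e,i}$ for $e\in E$, $i=1,2,3$, and $U_l$ for $1\le l\le d-3|E|$. Let $\Sigma(E,d)$ consist of the following statements.

* (H1) For $i\ne j$, $Y_{e,i}$ is independent of all remaining coordinates given $Y_{e,j}$.
* (H2) For each basis $S$, the variables $Y_{e,1}$, $e\in S$, are independent.
* (H3) For each circuit $C$ and $e\in C$, $\ Y_{e,1}\perp Y_{e,2}\mid(Y_{c,1})_{c\in C\setminus\{e\}}$.
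* (H4) Each $U_l$ is independent of all remaining coordinates given $(Y_{e,1})_{e\in E}$.

**Proposition 3.2.** *(1) If the matroid is not entropic, a density satisfies $\Sigma(E,d)$ if and only if its coordinates are mutually independent.*

*(2) If the matroid is entropic, $r>1$ and $d\ge9|E|+3s/(1-1/r)$, then $\mathcal R_n(\Sigma(E,d))\gtrsim n^{-\gamma(p,d)}$.*

*Proof.* (1) Mutual independence implies every statement. For the converse, we extract discrete variables by the double Markovity argument of information theory [6]. Complete all $\sigma$-fields, and put
$$\mathcal Z_e=\sigma(Y_{e,1})\cap\sigma(Y_{e,2})\cap\sigma(Y_{e,3}).$$
By (H1), an event belonging to two of these three fields is conditionally independent of itself given the third. It therefore belongs to the third. So any two of the fields intersect in $\mathcal Z_e$.

Again by (H1), the conditional law of $Y_{e,i}$ given all other coordinates is measurable with respect to each $Y_{e,j}$, $j\ne i$. Hence
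$$Y_{e,i}\perp(\text{all other coordinates})\mid\mathcal Z_e.\tag{3.3}$$

Up to null sets, $\mathcal Z_e$ is generated by a real variable $Z_e=g(Y_{e,1})=g'(Y_{e,2})$. Let $A$ be the set of atoms of its law. The set $\{(y,y'):g(y)=g'(y')\notin A\}$ is null for the product of the laws of $Y_{e,1}$ and $Y_{e,2}$. Their joint law has a Lebesgue density, so it is absolutely continuous with respect to that product. Thus $\Pr(Z_e\notin A)=0$, and $Z_e$ is discrete.

Condition (i) of Lemma 3.1 follows from (H2). By (H3), $Z_e$ is a function of $(Y_{c,1})_{c\in C\setminus\{e\}}$. If $V$ is any function of the coordinates other than $Y_{c,1}$, then (3.3) shows that $Z_e$ has the same conditional law given $(Y_{c,1},V)$ as given $(Z_c,V)$. We may thus replace the $Y_{c,1}$ by the $Z_c$ one at a time. This proves condition (ii).

Since the matroid is not entropic, $\kappa=1$ and every $\mathcal Z_e$ is trivial. By (3.3), each $Y_{e,i}$ is independent of all other coordinates. The conditioning in (H4) can then be dropped, and all coordinates are mutually independent.

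(2) Take a family from Lemma 3.1 with $\kappa=\kappa_0\ge2$. Independent copies give families with $\kappa=\kappa_0^j$ for every $j$. The minimax risk is nonincreasing in $n$, so it suffices to treat $n=\kappa^3$.

Label the values of each $Z_e$ by integers, and let $T\in\{1,\dots,n\}$ enumerate the values of $Z_E$. Then $T$ is uniform. With $N,\ell$ from (3.2) and $\omega\in\{0,1\}^N$, put
$$Y_{e,i}=Z_e+\ell\xi_{e,i},\qquad U_l=\begin{cases}2T+\omega_T+\ell\xi_l,&T\le N,\\2T+\xi_l,&T>N.\end{cases}$$
Here the $\xi$'s have density $\varphi$ and are independent of each other and of $T$. Since $Z_e=\lfloor Y_{e,i}\rfloor$, statements (H1)–(H4) hold.

A marginal that involves some $U_l$ is a sum of $n$ disjoint bumps of mass $1/n$. The sum of the first $N$ has norms $\lesssim1$, by (3.1) and (3.2). The others have at most $3|E|$ narrow factors. A marginal that involves no $U_l$ is a sum of at least $\kappa=n^{1/3}$ disjoint bumps of equal mass, again with at most $3|E|$ narrow factors. In these last two cases, (3.1) bounds the supremum and Besov norms by constant multiples of
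$$n^{-1/3}\ell^{-3|E|}\qquad\text{and}\qquad n^{-(1-1/r)/3}\,\ell^{-s-3|E|(1-1/r)}.$$
Both are at most $1$, because $\ell\ge n^{-1/d}$ and $d\ge9|E|+3s/(1-1/r)$.

Changing $\omega_j$ moves one bump of mass $1/n$, narrow in all $d$ directions, to a disjoint position. Assouad's lemma and (3.2) complete the proof. $\square$

## 4. Proofs

### 4.1. Proof of Theorem 1.1

Let $\nu$ be the law of $X$. We use the relative Vapnik–Chervonenkis inequalities [3, Theorem 5.1]. For a class of sets with growth function $S$, they state that, with probability at least $1-2\zeta$, every set $R$ of the class satisfies
$$|\nu_n(R)-\nu(R)|\le2\sqrt{\big(\nu_n(R)\vee\nu(R)\big)\frac{\ln(4S(2n)/\zeta)}n}.$$
For rectangles, $S(2n)\le(2n+1)^{2d}$. Taking $\zeta=n^{-p}$, we find that
$$\varrho(f,\nu_n)\le\sqrt{\eta_n}\tag{4.1}$$
with probability at least $1-2n^{-p}$.

Write $\beta=\beta(p,k,d)$ and $j=\lfloor\beta\lambda_n\rfloor$. By Lemma 1.1, $f\in\mathcal G_j$ for large $n$, uniformly in $f$. Since $\varrho(f,g)\le\|f-g\|_1^{1/2}$, on the event (4.1) some member of the dense sequence in $\mathcal G_j$ is accepted. So the selected index is at least $j$, and $\varrho(\widehat f_{n,k,d},f)\le3\sqrt{\eta_n}$.

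Apply Theorem 2.1 to $f/\lambda_n$ and $\widehat f_{n,k,d}/\lambda_n$ with $\eta=9\eta_n$. Since $\eta^{-1/\lambda_n}\lesssim1$, this gives
$$\|\widehat f_{n,k,d}-f\|_p\le\lambda_n\big(\ln(1/\eta)\big)^c\eta^{\beta-1/\lambda_n}\lesssim(\ln n)^{c+2}n^{-\beta}.$$

In all cases, both functions have integral at most $1$ and are bounded by $\lambda_n$. So the error is at most $2\lambda_n$. The complement of (4.1) therefore contributes $O(\lambda_n^pn^{-p})$ to the $p$th moment, which is negligible because $\beta<1$. $\square$

### 4.2. Proof of Theorem 1.2

The lower bound is Proposition 3.1. For the upper bound, $\Sigma_G$ implies that $f=\prod_{I\in\mathcal P}f_I$ and that each $f_I$ is $k_I$-Markov. For large $n$, all these factors and their estimators have $L^p$ norm at most $\lambda_n$. The $L^p$ norm of a tensor product is the product of the norms. Replacing one factor at a time, we get
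$$\Big\|\prod_{I\in\mathcal P}\widehat f_{n,k_I,|I|}-f\Big\|_p\le\lambda_n^{d-1}\sum_{I\in\mathcal P}\big\|\widehat f_{n,k_I,|I|}-f_I\big\|_p.$$
Theorem 1.1, applied to each component, gives the exponent (1.6). $\square$

### 4.3. Proof of Theorem 1.3

We have $\beta(p,d)\le s/(2s+d)\to0$. By (1.7), there is therefore an integer $d_*\ge3s/(1-1/r)$ such that
$$\gamma(p,d)=\beta(p,d)<\beta(p,1)\qquad\text{for all }d\ge d_*.$$
Enumerate effectively the connected matroids of rank three, with ground sets $E_1,E_2,\dots$. Put $d_j=9|E_j|+d_*$ and $\Sigma_j=\Sigma(E_j,d_j)$. This sequence is computable, since $d_*$ is a fixed integer.

If the $j$th matroid is not entropic, Proposition 3.2(1) shows that $\mathcal F(\Sigma_j)$ is the class of the graph without edges. By Theorem 1.2, $\Sigma_j$ has exponent $\beta(p,1)$.

If it is entropic, Proposition 3.2(2) gives $\mathcal R_n(\Sigma_j)\gtrsim n^{-\beta(p,d_j)}$. Every density on $\mathbb R^{d_j}$ is $d_j$-Markov, so Theorem 1.1 gives the matching upper bound. Thus $\Sigma_j$ has exponent $\beta(p,d_j)$.

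An algorithm separating the two alternatives would decide whether a connected matroid of rank three is entropic. This contradicts the Kühne–Yashfe theorem. $\square$
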